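# Identifying the Best Arm under Unannounced Global Shifts: A Capacity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Best-Arm Identification when one unobserved disturbance sequence is added to the rewards of all $K$ arms. The sequence is fixed in advance, but it may be unbounded and its changes are not announced. A policy, which may withhold its selection, is *$\delta$-safe* if it selects a wrong arm with probability at most $\delta$ under every such sequence. We determine how many samples safe policies need as $\delta\to0$. The result covers every instance with a unique best arm whose disturbance is a stationary ergodic process of finite variance and finite entropy rate, plus a drift that is slow apart from rare jumps. With probability tending to one, $(1+o(1))\log(1/\delta)/C$ samples are necessary and sufficient, where $C$ is a compound feedback capacity of the channel from arms to rewards. One policy attains this rate on all these instances without knowing anything about them. For i.i.d. Gaussian noise plus such a drift, $T^*\le 1/C\le T^*+K$, where $T^*$ is the optimal constant without shifts. The results are asymptotic, and the policy is not computationally efficient.

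## 1 Introduction

In Best-Arm Identification (BAI), an agent samples several alternatives in order to find the one with the highest mean reward. Outside events often move all rewards together. Srisawad, Branke and Tran-Thanh [1] model this by giving arm $i$ the mean $\mu_i+s_j$ in environment $j$. They study the consistency of a least-squares ranking and show empirically that their LinLUCB policy improves on round-robin sampling.

Their agent is told whenever the environment changes, and the noise is Gaussian with a common variance. They leave open what can be done when changes are gradual or hard to detect, or when the noise differs between environments.

We remove the announcements and the noise model together. No finite budget then suffices in the worst case, so we treat correctness and speed separately. A selection must be reliable whatever the environment does, and it should come as early as the actual environment permits. The question is how early that is.

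The answer is a channel capacity. A sceptic can attribute any pattern in the rewards to the environment. The agent can refute this by showing that the rewards carry information about its own random choices, which an environment fixed in advance cannot know. Evidence therefore accumulates at the rate at which information passes from the arms to the rewards.

**Our contribution and organisation:** Section 2 defines the problem and discusses earlier work. Section 3 states the main theorem, which gives the exact first-order sample complexity of safe policies in every *regular* environment (the class described in the abstract), for any number of arms and any positive gaps. Section 4 gives one policy that attains it on all these instances. Section 5 evaluates the rate. With Gaussian noise and rare or slow shifts, knowing the noise law and all the shifts would save at most $(K+o(1))\log(1/\delta)$ samples. If environments only last at least two rounds each, as in [1], the policy needs at most $(48T^*+24K+o(1))\log(1/\delta)$ samples, however large the shifts are. Section 6 concludes, and the proofs are in the Supplementary Materials.

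**Notation:** We write $[K]=\{1,\dots,K\}$ and $x_u^v=(x_u,\dots,x_v)$. For $d\in\mathbb R^K$ and $a\in[K]^n$, let $d_a=(d_{a_1},\dots,d_{a_n})$. Logarithms are natural. $H$ denotes discrete entropy and $h$ differential entropy. For a discrete $A$ and a continuous $Z$, $h(A,Z)=h(Z)+H(A\mid Z)$.

## 2 Problem Formulation & Related Work

### 2.1 BAI with Unannounced Global Shifts

There are $K\ge2$ arms with qualities $\mu\in\mathbb R^K$. In round $t$ the agent pulls an arm $A_t$, using its history and private randomness, and observes only
$$r_t=\mu_{A_t}+z_t .$$
The disturbance $z_t$ includes both shift and noise. The sequence $z$ is deterministic, or random and independent of the agent's randomness. In [1], $z_t$ is a piecewise constant shift plus Gaussian noise.

A policy may stop at a time $\tau$ and select an arm $\hat i$. Let $\mathrm{Alt}(i)=\{\nu\in\mathbb R^K:\max_j\nu_j>\nu_i\}$. The policy is **$\delta$-safe** if
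$$\mathbb P_{\nu,z}\big(\tau<\infty,\ \nu\in\mathrm{Alt}(\hat i)\big)\le\delta\qquad\text{for all }\nu\in\mathbb R^K,\ z\in\mathbb R^{\mathbb N}.$$
Thus its probability of incorrect selection (PICS) is at most $\delta$ in every environment. With a fixed budget $T$, the policy abstains if $\tau>T$.

We measure speed on instances with a unique best arm $i^*$ and gaps $\Delta_j=\mu_{i^*}-\mu_j$. An environment is **regular** if $z_t=b_t+Z_t$, where:

1. $(Z_t)_{t\in\mathbb Z}$ is stationary and ergodic, with finite variance, joint densities, and entropy rate $\bar h=\lim_n h(Z_1^n)/n>-\infty$;
2. $b$ is deterministic and $\frac1T\sum_{t\le T}\min\{1,|b_{t+1}-b_t|\}\to0$.

The first condition holds for independent Gaussian noise plus any stationary ergodic shift process of finite variance. This includes the stationary versions of all scenarios simulated in [1]. It also allows correlated noise and noise levels that vary between environments. The second condition allows unbounded smooth trends and $o(T)$ jumps of any size. Regularity is never assumed for safety.

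### 2.2 Related Work

**BAI in a stationary setting:** For Gaussian arms with variance $\sigma^2$ and no shifts, Garivier and Kaufmann [2] show that the optimal expected sample size is $(T^*+o(1))\log(1/\delta)$, where
$$T^*=\min\Big\{\sum_i n_i:\ n_i>0,\ \frac{n_{i^*}n_j}{n_{i^*}+n_j}\ge\frac{2\sigma^2}{\Delta_j^2}\ \text{ for all }j\ne i^*\Big\}.\tag{1}$$

**Shifted and adversarial bandits:** Randomised allocation is a standard defence against bounded non-stationarity [3, 4, 5]. The closest bandit result is by Zierahn et al. [6]. For unannounced common shifts and means bounded by a known $U$, they obtain a sample complexity of order $(\sigma^2+U^2)\sum_{j\ne i^*}\Delta_j^{-2}\log(1/\delta)$, which is optimal in the worst case up to constants. Our rate is exact on each regular instance and needs neither $U$ nor $\sigma$. Their model allows arm-dependent noise and shifts that react to the past, so neither model contains the other.

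**Randomisation tests and betting:** Our scores are betting versions of Fisher's randomisation test [7]. Testing by predicting the assigned labels appears in [8, 9]. Grünwald, Henzi and Lardy [10] identify conditional mutual information as the optimal growth rate under a given assignment law.

**Channels with feedback:** Directed information [11] characterises feedback capacity for many channels with memory, including compound ones [12, 13]. Permuter, Kim and Weissman [14] show that it is the error exponent for testing causal influence between two given processes. This is the closest precursor of our formula. In our problem the input process must be optimised, the environment is unknown, and a continuum of wrong hypotheses must be rejected at once. Our converse starts from the conditioning device of [15, 16].

### 2.3 Effect of Unannounced Shifts on Existing Policies

A policy that must select at time $T$ has no useful uniform guarantee. If the $z_t$ are i.i.d. $\mathcal N(0,B^2)$ and $B\to\infty$, all permutations of $\mu$ become indistinguishable. The worst-case PICS is therefore at least $1-1/K$.

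A fixed schedule $a$, such as round-robin, fails even when it may abstain. The instances $(\mu,z)$ and $(\nu,z+\mu_a-\nu_a)$ produce identical rewards. A $\delta$-safe policy with this schedule thus selects each arm with probability at most $\delta$. LinLUCB cannot be run at all, since its regression needs the change times.

## 3 Channel Capacity for the Selection Policy

### 3.1 The Capacity of an Instance

Suppose a sceptic proposes $\nu\in\mathrm{Alt}(i^*)$. Apart from the drift, the residuals $r_t-\nu_{A_t}$ equal $Z_t+d_{A_t}$, where $d=\mu-\nu$ belongs to
$$\mathcal D=\{d\in\mathbb R^K:\ d_{i^*}-d_j>\Delta_j\ \text{ for some } j\ne i^*\}.$$
They are the output of a channel with input $A_t$ and additive noise $Z_t$.

A *block rule* $\pi$ of length $n$ consists of kernels $\pi_t(a_t\mid a_1^{t-1},z_1^{t-1})$ for $t\le n$. Their product is written $\pi(a\|z)$. Run the rule on $Z=Z_1^n$ to obtain $A=A_1^n$, and put $Y=Z+d_A$. The directed information from $A$ to $Y$ is
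$$I(\pi,d)=h(Y)-h(Z).$$
The **capacity** of the instance is
$$C=\sup_{n\ge1}\ \sup_{\pi\text{ of length }n}\ \inf_{d\in\mathcal D}\ \frac1n I(\pi,d).\tag{2}$$
It does not depend on the drift $b$. Theorem 2 shows that it is positive and finite.

**Theorem 1.** *The policy CapBet of Section 4 is $\delta$-safe. Its allocation depends only on $K$, and $\delta$ enters only through its stopping time $\tau_\delta$. For every $\mu$ with a unique best arm and every regular environment, the following hold.*

1. *Almost surely,*
$$\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le\frac1C .$$
*If $Z$ is i.i.d., the same bound holds for $\mathbb E[\tau_\delta]$.*
2. *For every $R>C$, we have $\sup\mathbb P(\tau\le T)\to0$ as $T\to\infty$. The supremum is over all $e^{-RT}$-safe policies, including those designed for this instance.*

With a fixed budget, $C$ is therefore a sharp threshold. If $0<R<C$, one can guarantee $\mathrm{PICS}\le e^{-RT}$ in all environments and still select the best arm of the given instance with probability tending to one. If $R>C$, every policy with that guarantee abstains with probability tending to one.

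At fixed confidence, apply part 2 with $T=\lfloor\log(1/\delta)/R\rfloor$. It follows that $\tau_\delta/\log(1/\delta)\to1/C$ in probability for CapBet. It also follows that every family of $\delta$-safe policies has $\liminf\mathbb E[\tau]/\log(1/\delta)\ge1/C$.

### 3.2 Requirements for Evidence

A **bet on arm $i$** of length $L$ is an allocation rule for $L$ rounds that ignores earlier history, together with a bounded score $X$ such that
$$\mathbb E_{\nu,z}[e^X]\le1\qquad\text{for all }\nu\in\mathrm{Alt}(i),\ z\in\mathbb R^L.\tag{3}$$
We use two families of bets. In an *idle* round, arm 1 is pulled and its reward is ignored.

**Block bets.** Call a function *tame* if it is a positive constant plus a nonnegative continuous function of compact support. A *design* of length $n$ consists of tame functions $G_t$ on $[K]^t\times\mathbb R^{t-1}$ for $t\le n$, and a tame function $F$ on $[K]^n\times\mathbb R^n$.

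Within a block of $n$ rounds, the design draws $a_t$ with probability proportional to $G_t(a_1^t,r_1^{t-1})$. Let $\rho(a\|r)$ be the product of these probabilities, and set
$$\ell_\nu(a,r)=\log\frac{F(a,r)}{\rho(a\|r)\sum_{a'\in[K]^n}F(a',\,r-\nu_a+\nu_{a'})}.$$
The sum runs over the records that other assignments would have produced if $\nu$ were true. Under $(\nu,z)$, the sequence $a$ has probability $\rho(a\|z+\nu_a)$. Hence
$$\mathbb E_{\nu,z}[e^{\ell_\nu}]=\sum_a\frac{F(a,z+\nu_a)}{\sum_{a'}F(a',z+\nu_{a'})}=1.\tag{4}$$

Given an arm $i$, a design and an integer $M\ge1$, the block bet proceeds as follows.

1. Pull arm 1 for $M$ rounds. Subtract the average reward $\bar r$ from all later rewards of this bet.
2. Run $n$ stretches, each consisting of $M^2$ blocks followed by one idle round.
3. Return $X=\inf_{\nu\in\mathrm{Alt}(i)}\sum_{\text{blocks}}\ell_\nu$.

For fixed $(\nu,z)$, the number $\bar r$ is a constant and the blocks are independent. So (4) gives (3).

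**Sign bets.** Fix an arm $i$, and for each $j\ne i$ fix a rational $\lambda_j\in(0,1)$ and an integer $m_j\ge1$. For each $j$, run $m_j$ triples of rounds. In a triple, choose one of the two adjacent pairs of rounds uniformly at random. Pull $i$ and $j$ there in uniformly random order, and idle in the remaining round. Let $V$ be the sign of the reward of $i$ minus the reward of $j$. The score is
$$X=\min_{j\ne i}\sum_{\text{triples of }j}\log(1+\lambda_jV).$$
If $\nu_j>\nu_i$, the random order gives $\mathbb E_{\nu,z}[V]\le0$ in each triple of $j$. The triples are independent, so (3) holds.

## 4 CapBet Allocation Policy

On each domain, fix a countable set of tame functions that is dense among them in the supremum norm. List all the resulting block bets and all sign bets as $B_2,B_3,\dots$. Let $B_1$ be a bet on arm 1 consisting of one idle round with score zero. Write $L_k$ and $X_k$ for the length and score of $B_k$.

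CapBet keeps an account $S_t(i)$ for each arm, equal to the total score of the bets on $i$ completed by round $t$. It selects the first arm whose account reaches $\log(K/\delta)$.

The allocation treats the bets as the actions of a second bandit problem. Epoch $q$ has $q$ slots of $q$ rounds each. Bet $k$ is eligible in this epoch if $\max\{k,L_k,\|X_k\|_\infty\}\le q^{1/4}$. A fresh copy of Exp3 [17] chooses an eligible bet for each slot. After a random delay, that bet is repeated through the slot, and Exp3 receives the sum of its scores. Supplementary Materials A gives the pseudocode.

The regret guarantee of Exp3 holds for every sequence. This matters because ergodic averages can converge arbitrarily slowly, so we cannot rely on a known rate for estimating the environment.

## 5 Evaluation

### 5.1 Comparison against the Stationary Setting

**Theorem 2.** *Let $\mu$ have a unique best arm, and let the environment be regular.*

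1. *$0<C\le\log(eK)/K$.*
2. *If $Z$ is i.i.d., then $n=1$ suffices in (2). With $A\sim w$ independent of $Z_0$,*
$$C=\sup_w\ \inf_{d\in\mathcal D}\ I(A;\,d_A+Z_0).\tag{5}$$
3. *If $Z$ is i.i.d. $\mathcal N(0,\sigma^2)$, then*
$$T^*\le 1/C\le T^*+K.$$
*For $K=2$, $C$ is the Shannon capacity of the Gaussian channel with the two inputs $\mu_1,\mu_2$.*

An agent that knows the Gaussian noise law and every shift still needs $(T^*+o(1))\log(1/\delta)$ samples in expectation [2]. With rare or slow shifts, CapBet therefore pays at most $K$ extra pulls per unit of $\log(1/\delta)$ for knowing neither. This is negligible when the gaps are small. When they are large, part 1 shows that the extra term is necessary up to a factor $\log(eK)$.

### 5.2 Frequent Changes and Reactive Shifts

**Theorem 3.** *Let $\mu$ have a unique best arm.*

1. *Let $z_t=s_t+\epsilon_t$ with i.i.d. $\mathcal N(0,\sigma^2)$ noise. Let $s$ be any fixed sequence such that $s_t\in\{s_{t-1},s_{t+1}\}$ for all $t\ge2$. Then CapBet satisfies*
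$$\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le48T^*+24K$$
*almost surely, and the same bound holds for $\mathbb E[\tau_\delta]$.*
2. *Restrict CapBet to $B_1$ and the block bets with $n=1$. It is then $\delta$-safe even if each $z_t$ may depend on earlier pulls and rewards. It still satisfies part 1 of Theorem 1 in every regular environment with i.i.d. $Z$.*

Part 1 covers every shift sequence allowed in [1], without announcements. It also shows that longer blocks are needed in (2). Take a stationary ergodic sequence of environments that last at least two rounds, with independent levels uniform on $[0,B]$ and Gaussian noise. As $B\to\infty$, fixed translates of $Z_0$ merge in total variation, so the right side of (5) tends to zero. Yet part 1 and the converse give $C\ge1/(48T^*+24K)$ for every $B$.

## 6 Conclusion and Discussion

When a selection must be reliable under every global disturbance fixed in advance, the optimal rate of evidence in a regular environment is the capacity (2). One policy attains it without announcements, bounds on the shifts or a noise model.

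Several limits remain. The policy enumerates bets, and we give no practical finite-sample bound for it. The upper bounds in expectation require independent disturbances. The converse uses safety against all sequences, so a policy that trusts a noise model may be faster, although Theorem 2 limits the gain in the Gaussian case. Efficient policies, arm-dependent noise, and the exact rate under reactive safety in environments with memory are left open.

## References

[1] P. Srisawad, J. Branke and L. Tran-Thanh. Identifying the best arm in the presence of global environment shifts. arXiv:2408.12581, 2024.

[2] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[3] R. Allesiardo, R. Féraud and O.-A. Maillard. The non-stationary stochastic multi-armed bandit problem. *Int. J. Data Science and Analytics*, 2017.

[4] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018.

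[5] A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

[6] L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou and D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

[7] R. A. Fisher. *The Design of Experiments*. Oliver and Boyd, 1935.

[8] A. Lhéritier and F. Cazals. A sequential non-parametric multivariate two-sample test. *IEEE Trans. Inf. Theory*, 2018.

[9] B. Duan, A. Ramdas and L. Wasserman. Interactive rank testing by betting. *CLeaR*, 2022.

[10] P. Grünwald, A. Henzi and T. Lardy. Anytime-valid tests of conditional independence under model-X. *J. Amer. Statist. Assoc.*, 2024.

[11] J. Massey. Causality, feedback and directed information. *ISITA*, 1990.

[12] Y.-H. Kim. A coding theorem for a class of stationary channels with feedback. *IEEE Trans. Inf. Theory*, 2008.

[13] B. Shrader and H. Permuter. Feedback capacity of the compound channel. *IEEE Trans. Inf. Theory*, 2009.

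[14] H. Permuter, Y.-H. Kim and T. Weissman. Interpretations of directed information in portfolio theory, data compression, and hypothesis testing. *IEEE Trans. Inf. Theory*, 2011.

[15] W. Gu and M. Effros. A strong converse for a collection of network source coding problems. *ISIT*, 2009.

[16] H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory*, 2020.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[18] S.-T. C. Moy. Generalizations of Shannon–McMillan theorem. *Pacific J. Math.*, 1961.

[19] A. R. Barron. The strong ergodic theorem for densities: Generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.*, 1985.

[20] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

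# Supplementary Materials

## A Pseudocode of the CapBet Policy

Set $S(i)=0$ for every arm. For $q=1,2,\dots$, start Exp3 with horizon $q$, reward range $[-q^{5/4},q^{5/4}]$, and the eligible bets as actions. In each of the $q$ slots:

1. Obtain a bet $B_k$ from Exp3. Let $i$ be the arm it bets on.
2. Idle for a number of rounds drawn uniformly from $\{0,\dots,L_k-1\}$.
3. Run $B_k$ as many times as fit in the slot, with fresh randomness each time. After each run, add its score to $S(i)$. If $S(i)\ge\log(K/\delta)$, stop and select $i$.
4. Idle until the slot ends, and give Exp3 the sum of the slot's scores.

In the analysis we let the allocation run forever, so that all $\tau_\delta$ are defined on one probability space.

## B Analysis of the CapBet Policy

We write $p$ for the joint densities of $Z$. Regularity gives $\mathbb E|\log p(Z_1^n)|<\infty$ and $h(Z_0\mid Z_{-m}^{-1})\downarrow\bar h$. We use four standard facts.

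**(F1)** If $A$ takes $N$ values, then $H(A\mid W)$ is uniformly continuous in the law of $(A,W)$ under total variation, with a modulus depending only on $N$. Indeed, $H(A\mid W)=\min_g\mathbb E[-\log g(A\mid W)]$ over kernels $g$. Requiring $g\ge\eta/N$ bounds the integrand and raises the minimum by at most $-\log(1-\eta)$.

**(F2)** If $(V_k,W_k)$ converges weakly to $(V,W)$, with $V_k$ real and $\sup_k\mathbb E V_k^2<\infty$, then $h(V\mid W)\ge\limsup_k h(V_k\mid W_k)$. To see this, let $\Lambda$ be the standard Laplace law and write
$$h(V\mid W)=\log2+\mathbb E|V|-\mathrm{KL}(P_{V,W}\,\|\,\Lambda\otimes P_W).$$
The first moments converge, and relative entropy is jointly lower semicontinuous.

**(F3)** For $Z$ as in a regular environment, $-\frac1T\log p(Z_1^T)\to\bar h$ in $L^1$ [18, 19].

**(F4)** With $N$ actions, horizon $q$ and rewards in $[0,1]$ fixed in advance, Exp3 has expected regret at most $3\sqrt{qN\log N}$ [17].

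The map $(a,z)\mapsto(a,z+d_a)$ preserves the product of counting and Lebesgue measure. So for any joint law of $(A,Z)$ with finite entropy,
$$h(Y)+H(A\mid Y)=h(A,Z).\tag{6}$$
Under a block rule, $(A,Z)$ has density $\pi(a\|z)p(z)$, and (6) becomes
$$I(\pi,d)=\sum_{t=1}^nH(A_t\mid A_1^{t-1},Z_1^{t-1})-H(A\mid Y).\tag{7}$$

### B.1 CapBet Competes with Every Bet

Fix $\mu$, and let $\Phi_k(z)=\mathbb E_{\mu,z}[X_k]$ for $z\in\mathbb R^{L_k}$.

**Lemma 1.** *CapBet is $\delta$-safe. Suppose further that $\mu$ has a unique best arm and that $z_1,z_2,\dots$ are independent, for instance deterministic. If*
$$\gamma_k:=\liminf_{t\to\infty}\frac1{tL_k}\sum_{u=0}^{t-1}\mathbb E\,\Phi_k(z_{u+1}^{u+L_k})>0,$$
*then $\limsup_{\delta\to0}\tau_\delta/\log(1/\delta)\le1/\gamma_k$ almost surely, and the same bound holds for $\mathbb E[\tau_\delta]$.*

*Proof.* Fix $(\nu,z)$. By (3), the sum $\sum_{i:\nu\in\mathrm{Alt}(i)}e^{S(i)}$ is a nonnegative supermartingale along the sequence of completed bets. It starts below $K$, so Ville's inequality gives
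$$\mathbb P_{\nu,z}\big(\exists\,t,i:\ \nu\in\mathrm{Alt}(i),\ S_t(i)\ge x\big)\le Ke^{-x}.\tag{8}$$
This proves safety.

Consider a slot covering rounds $v+1,\dots,v+q$. Because of the random delay, playing $B_k$ there has expected reward
$$\frac1{L_k}\sum_{u=v}^{v+q-L_k}\mathbb E\,\Phi_k(z_{u+1}^{u+L_k}).$$
The reward of every bet in every slot can be drawn before Exp3 is run, so (F4) applies. The expected regret in epoch $q$ is
$$O\Big(q^{5/4}\sqrt{q^{5/4}\log q}\Big)=o(q^2).$$

Let $W_q$ be the total score in epoch $q$, and let $t_Q=\sum_{q\le Q}q^2$. Bet $k$ is eventually eligible, and each slot omits fewer than $L_k$ starting positions. Hence
$$\liminf_{Q\to\infty}\frac1{t_Q}\sum_{q\le Q}\mathbb E W_q\ge\gamma_k .$$
The $W_q$ are independent and satisfy $|W_q|\le q^{9/4}$. For $\eta>0$, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_{q\le Q}(W_q-\mathbb EW_q)\le-\eta Q^3\Big)\le e^{-\eta^2\sqrt Q/2}.$$
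The next epoch has $(Q+1)^2$ rounds and moves the total score by $o(t_Q)$. So the probabilities $\mathbb P(\sum_iS_t(i)<\gamma t)$ are summable in $t$ for every $\gamma<\gamma_k$. Applying (8) with $x=\eta t$ to the other arms, for small $\eta$, we obtain
$$\sum_t\mathbb P\big(S_t(i^*)<\gamma t\big)<\infty\qquad\text{for all }0<\gamma<\gamma_k .$$

For $t\ge\log(K/\delta)/\gamma$, the event $\tau_\delta>t$ implies $S_t(i^*)<\gamma t$. The Borel–Cantelli lemma gives the almost sure bound, and summing $\mathbb P(\tau_\delta>t)$ gives the bound in expectation. ∎

### B.2 Block Bets Approach the Capacity

**Lemma 2.** *For every regular instance and every $\gamma<C$, some listed block bet on $i^*$ satisfies $\mathbb E\,\Phi_k(Z_1^{L_k})>\gamma L_k$.*

*Proof.* Adding a constant to all coordinates of $\mu$ changes neither $C$ nor the score of a block bet. So assume $\mu_1+\mathbb EZ_0=0$. Choose a block rule $\pi$ of length $n$ with $\inf_{d\in\mathcal D}I(\pi,d)>n\gamma$.

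*Step 1: a tame allocation.* Each kernel $\pi_t$ is an almost everywhere limit of tame functions, and hence of normalised tame functions. The corresponding laws of $(A,Z)$ converge in total variation. By (7) and (F1), their directed informations converge uniformly in $d$. We may therefore assume that each $\pi_t$ is a normalised tame function. The substitution $z=r-\mu_a$ preserves tameness, so $\pi$ is the allocation of a design.

*Step 2: one score for all hypotheses.* Let $f(a,z)=\pi(a\|z)p(z)$. Take $c>0$ and a nonnegative continuous $g$ of compact support, and put $F(a,r)=g(a,r-\mu_a)+c$.

For $d=\mu-\nu$, the density of $Y$ is $f^d(y)=\sum_af(a,y-d_a)$. Define $g^d$ in the same way. Then
$$I(\pi,d)-\mathbb E\ell_\nu=\mathbb E\log\frac{f(A,Z)}{g(A,Z)+c}+\mathbb E\log\frac{g^d(Y)+K^nc}{f^d(Y)}.$$
We have $\log(x+u)\le|x-1|+\log(1+u)$ for $x,u\ge0$. Also $f^d(Y)\ge f(A,Z)$ and $\|g^d-f^d\|_1\le\|g-f\|_1$. So the right side is at most
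$$\mathbb E\log\frac{f(A,Z)}{g(A,Z)+c}+\|g-f\|_1+\mathbb E\log\Big(1+\frac{K^nc}{f(A,Z)}\Big),$$
which does not depend on $d$.

Since $\log f(A,Z)$ is integrable, the third term tends to zero as $c\to0$. Fix a small $c$, and let $g\to f$ in $L^1$ and almost everywhere. The second term vanishes. The first has a nonpositive upper limit by Fatou's lemma, because $\log(g+c)\ge\log c$. Thus some design satisfies
$$\inf_{\nu\in\mathrm{Alt}(i^*)}\mathbb E\ell_\nu>n\gamma.\tag{9}$$
Tame functions are bounded above and away from zero. Hence (9) survives small changes in the supremum norm, and we may take the design from our countable list.

*Step 3: averaging over blocks.* For now, run the bet with $\bar r$ replaced by zero. We claim that for every bounded measurable $\varphi(a,z)$, its average over the $nM^2$ blocks tends to $\mathbb E\varphi(A,Z)$ in $L^1$ as $M\to\infty$.

Given the disturbance, the blocks are independent, so we may replace $\varphi$ by its conditional mean. Let $\vartheta$ be the time shift, and place the time origin at the start of the first stretch. By the mean ergodic theorem for $\vartheta^n$, the average over the first stretch tends in $L^1$ to a $\vartheta^n$-invariant variable $\xi$ with mean $\mathbb E\varphi$.

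Stretch $j\in\{0,\dots,n-1\}$ starts at time $j(nM^2+1)$, so its average tends to $\xi\circ\vartheta^j$. The variable $\frac1n\sum_j\xi\circ\vartheta^j$ is $\vartheta$-invariant, and therefore constant. This proves the claim.

*Step 4: uniformity in $\nu$.* The function $\ell_\nu$ depends on $\nu$ only through the vectors $\nu_{a'}-\nu_a$. Since $F$ is constant outside a compact set, $\ell_\nu(a,r)$ extends continuously in these vectors to the compact space $(\mathbb R^n\cup\{\infty\})^{K^{2n}}$. Let $\mathcal U$ be the closure of the image of $\mathrm{Alt}(i^*)$ in this space.

By (9) and bounded convergence, each point of $\mathcal U$ has a neighbourhood $O$ with $\mathbb E\inf_{u\in O}\ell_u>n\gamma$. Finitely many such neighbourhoods cover $\mathcal U$. Applying Step 3 to their infima gives
$$\liminf_{M\to\infty}\frac{\mathbb E X}{nM^2}>n\gamma.$$

*Step 5: the baseline.* The true $\bar r$ tends to zero in probability. Given the disturbance, subtracting it changes the law of the arms in each block by at most $\omega(|\bar r|)$ in total variation. It also changes each $\ell_\nu$ by at most $\omega(|\bar r|)$. Here $\omega$ is a bounded modulus of continuity that depends only on the design.

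Coupling the blocks one by one shows that $\mathbb EX$ changes by $o(M^2)$. The bet has length $(1+o(1))n^2M^2$, so any large $M$ works. ∎

**Proof of Theorem 1, part 1.** Fix $0<\gamma<C$ and take the bet from Lemma 2. Its function $\Phi_k$ is bounded and uniformly continuous, because $\rho$ and the $\ell_\nu$ are bounded and share a modulus of continuity. It is also unchanged when a constant is added to all its arguments.

For every $\eta>0$, the fraction of windows of length $L_k$ on which $b$ varies by more than $\eta$ tends to zero. So $b$ does not affect the limiting averages of $\Phi_k$. By Birkhoff's theorem, almost every realised sequence $z$ has
$$\gamma_k=\mathbb E\,\Phi_k(Z_1^{L_k})/L_k>\gamma .$$
Apply Lemma 1 conditionally on $z$, and let $\gamma\uparrow C$ along a sequence. If $Z$ is i.i.d., Lemma 1 applies without conditioning and gives the bound in expectation. ∎

## C Analysis of the Converse

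**Proof of Theorem 1, part 2.** Suppose that along some sequence $T\to\infty$ there are $e^{-RT}$-safe policies with $\mathbb P(\tau\le T)$ bounded away from zero. We show that $R\le C$.

By safety, the event $E=\{\tau\le T,\ \hat i=i^*\}$ has probability at least some $\beta>0$ for all large $T$ in this sequence. Let each policy keep pulling until round $T$. We may assume $b=0$, because a policy that adds $b_t$ to its rewards before processing them remains safe.

*Step 1: conditioning on success.* Feed the policy a fixed reward sequence $r\in\mathbb R^T$. Let $\pi(a\|r)$ be the probability that it pulls $a\in[K]^T$. Let $\kappa(a,r)\le\pi(a\|r)$ be the probability that it pulls $a$ and selects $i^*$ by round $T$. Safety says that
$$\sum_a\kappa(a,y+\nu_a)\le e^{-RT}\qquad\text{for all }y\in\mathbb R^T,\ \nu\in\mathrm{Alt}(i^*).\tag{10}$$

A tilde denotes the law conditioned on $E$. Under it, $(A,Z)$ has density $\kappa(a,z+\mu_a)p(z)/\mathbb P(E)$. Put $D=\tilde{\mathbb E}[-\log\kappa(A,Z+\mu_A)]$, which is finite because $x\log(1/x)$ is bounded on $[0,1]$. Since $\tilde{\mathbb P}\le\mathbb P/\beta$, (F3) gives
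$$\tilde h(A,Z)=D+T\bar h+o(T).$$

For $d\in\mathcal D$ and $\nu=\mu-d$, the rewards equal $Y+\nu_A$. Gibbs' inequality and (10) give $\tilde H(A\mid Y)\le D-RT$. Gibbs' inequality for the policy's kernels, together with $\kappa\le\pi$, gives $\sum_t\tilde H(A_t\mid A_1^{t-1},Z_1^{t-1})\le D$. By (6) and the chain rule,
$$\sum_{t=1}^T\tilde h(Y_t\mid Y_1^{t-1})\ge T(R+\bar h)-o(T),\qquad\sum_{t=1}^T\tilde h(Z_t\mid A_1^t,Z_1^{t-1})\ge T\bar h-o(T).\tag{11}$$

*Step 2: a stationary limit.* Under $\tilde{\mathbb P}$, take a window of $(A_t,Z_t)$ of fixed length at an independent, uniformly random position. The second moments of its $Z$ coordinates are at most $\mathbb EZ_0^2/\beta$, so these laws are tight.

Pass to a subsequence along which they converge weakly for every window length. Moving a window by one round changes its law by $O(1/T)$ in total variation. The limits therefore define a stationary process, whose law we mark with a star. Its $Z$ component has the original law, by the mean ergodic theorem and $\tilde{\mathbb P}\le\mathbb P/\beta$.

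For all $m\ge0$ and $d\in\mathcal D$,
$$h^*(Y_0\mid Y_{-m}^{-1})\ge R+\bar h,\qquad h^*(Z_0\mid A_{-m}^0,Z_{-m}^{-1})\ge\bar h.\tag{12}$$
To see this, consider the corresponding entropies of the random window. Conditioning further on its position and on the earlier coordinates can only lower them. They are thus at least the averages over $t>m$ of the terms in (11). Each omitted term is bounded above, uniformly in $T$, by the second moment bound. Now (F2) gives (12).

*Step 3: extracting a block rule.* Fix $k$ and $m$. For $t\le k$, let $\pi_t^*$ be the conditional law of $A_t$ given $(A_1^{t-1},Z_{1-m}^{t-1})$ under $\mathbb P^*$. Let $\mathbb P'$ be the law of $(A_1^k,Z_{1-m}^k)$ obtained by running these kernels on the original process $Z$. On these coordinates, the chain rule and (12) give
$$\begin{aligned}\mathrm{KL}(\mathbb P^*\|\mathbb P')&=\sum_{t=1}^k\Big[h(Z_t\mid Z_{1-m}^{t-1})-h^*(Z_t\mid A_1^t,Z_{1-m}^{t-1})\Big]\\&\le k\big[h(Z_0\mid Z_{-m}^{-1})-\bar h\big].\end{aligned}$$
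By Pinsker's inequality, the total variation distance between the two laws tends to zero as $m\to\infty$.

Define a block rule of length $m+Mk$ as follows. It pulls arm 1 for $m$ rounds. It then runs the kernels $\pi^*$ on $M$ consecutive sub-blocks, each using the $m$ disturbance values that precede it. By stationarity, each sub-block together with those values has law $\mathbb P'$. By (7) and subadditivity of conditional entropy, this rule satisfies
$$I(\pi,d)\ge M\Big[\sum_{t=1}^kH'(A_t\mid A_1^{t-1},Z_{1-m}^{t-1})-H'(A_1^k\mid Y_1^k)\Big].$$

Let $\alpha$ be the decreasing limit of $H^*(A_0\mid A_{-l}^{-1},Z_{-l}^{-1})$ as $l\to\infty$. Under $\mathbb P^*$, each term of the sum above is at least $\alpha$. Insert the rule in (2), let $M\to\infty$, and then let $m\to\infty$. Since (F1) is uniform in $m$ and $d$,
$$kC\ge k\alpha-\sup_{d\in\mathcal D}H^*(A_1^k\mid Y_1^k).\tag{13}$$

*Step 4: conclusion.* By the chain rule,
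$$h^*(A_1^k,Z_1^k)\le\sum_{t=1}^kH^*(A_t\mid A_1^{t-1},Z_1^{t-1})+h(Z_1^k)=k(\alpha+\bar h)+o(k).$$
By (12), $h^*(Y_1^k)\ge k(R+\bar h)$ for every $d\in\mathcal D$. So (6) gives $H^*(A_1^k\mid Y_1^k)\le k(\alpha-R)+o(k)$, uniformly in $d$. Substituting in (13) and letting $k\to\infty$ yields $C\ge R$. ∎

## D Proofs for Section 5

**Proof of Theorem 2.**

1) Take $n=1$ and a uniformly random arm. For $d\in\mathcal D$, the output laws of $i^*$ and some $j$ are translates by more than $\Delta=\min_{j\ne i^*}\Delta_j$. Their total variation distance is at least
$$v=\sup_x\mathbb P(x<Z_0\le x+\Delta)>0.$$
Pinsker's inequality and the triangle inequality give $I(\pi,d)\ge v^2/K$. Hence $C>0$.

Under any block rule, some arm has an expected share of at most $1/K$ of the pulls. The set $\mathcal D$ contains a vector $d$ supported on that arm. For this $d$, concavity of the binary entropy gives
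$$h(Y)-h(Z)\le H(d_A)\le n\Big[\frac1K\log K+\frac{K-1}K\log\frac K{K-1}\Big]\le\frac{n\log(eK)}K.$$

2) If $Z$ is i.i.d., then $A_t$ is independent of $Z_t$. Let $A'$ be independent of $Z_0$, with the average of the laws of $A_1,\dots,A_n$. Subadditivity and concavity of entropy give $h(Y)\le n\,h(d_{A'}+Z_0)$ for every $d$. This proves (5).

3) The Gaussian maximum entropy bound gives $I(A;d_A+Z_0)\le\mathrm{Var}(d_A)/(2\sigma^2)$. Moreover,
$$\inf_{d\in\mathcal D}\mathrm{Var}(d_A)=\min_{j\ne i^*}\frac{w_{i^*}w_j}{w_{i^*}+w_j}\Delta_j^2,$$
with $0/0=0$. By (1) and (5), $C\le1/T^*$.

For the other direction, let $\xi$ be Bernoulli with mean $\theta$, and let $N$ be an independent standard Gaussian. Let $f_0,f_1$ be the conditional densities of $\sqrt x\,\xi+N$, and let $f$ be their mixture. By Cauchy–Schwarz, the minimum mean square error for $\xi$ satisfies
$$\mathrm{mmse}(x)=\theta(1-\theta)\int\frac{f_0f_1}{f}\ \ge\ \theta(1-\theta)\Big(\int\sqrt{f_0f_1}\Big)^2=\theta(1-\theta)e^{-x/4}.$$
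The identity $I(\xi;u\xi+N)=\frac12\int_0^{u^2}\mathrm{mmse}(x)\,dx$ of [20] shows that this information is continuous and nondecreasing in $u\ge0$. That proves the claim for $K=2$. It also gives
$$I(\xi;u\xi+N)\ge2\theta(1-\theta)(1-e^{-u^2/4}).$$

Now let $d_{i^*}-d_j>\Delta_j$. Apply the chain rule to the indicator of $A\in\{i^*,j\}$, and use $1/(1-e^{-x})\le1+1/x$. This gives
$$I(A;d_A+Z_0)\ \ge\ \frac{w_{i^*}w_j}{w_{i^*}+w_j}\Big(\frac{2\sigma^2}{\Delta_j^2}+\frac12\Big)^{-1}.\tag{14}$$
Let $(n_i)$ attain (1), and put $w_i=(n_i+1)/(T^*+K)$. The function $xy/(x+y)$ is concave and homogeneous of degree one, and hence superadditive. Therefore
$$(T^*+K)\,\frac{w_{i^*}w_j}{w_{i^*}+w_j}\ \ge\ \frac{n_{i^*}n_j}{n_{i^*}+n_j}+\frac12\ \ge\ \frac{2\sigma^2}{\Delta_j^2}+\frac12 .$$
Together with (14), this gives $C\ge1/(T^*+K)$. ∎

**Proof of Theorem 3.**

1) Let $v_j=\mathbb P(|\mathcal N(0,2\sigma^2)|<\Delta_j)$. Comparing a square with its inscribed disc gives $v_j^2\ge1-e^{-\Delta_j^2/(4\sigma^2)}$. Hence $v_j^{-2}\le1+4\sigma^2/\Delta_j^2$.

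Consider a sign bet on $i^*$. If a triple of $j$ uses rounds $t$ and $t+1$, the random order gives $V$ the conditional mean $\mathbb P(|z_t-z_{t+1}|<\Delta_j)$. The shift is constant on at least one of the two adjacent pairs in the triple, so $\mathbb EV\ge v_j/2$. For rational $0<\lambda_j<v_j/2$,
$$\mathbb E\log(1+\lambda_jV)\ge\frac{1+\lambda_j}2\log(1+\lambda_j)+\frac{1-\lambda_j}2\log(1-\lambda_j)\ge\frac{\lambda_j^2}2 .$$

Take $m_j=\lceil2M/\lambda_j^2\rceil$. Each of the $K-1$ sums in the score has mean at least $M$ and variance $O(M)$, wherever the bet starts. So $\mathbb EX\ge M-O(\sqrt M)$, while the length is $(6+o(1))M\sum_j\lambda_j^{-2}$. Apply Lemma 1, let $M\to\infty$, and then let $\lambda_j\uparrow v_j/2$. The resulting constant is
$$24\sum_{j\ne i^*}v_j^{-2}\ \le\ 24K+48\sum_{j\ne i^*}\frac{2\sigma^2}{\Delta_j^2}\ \le\ 24K+48T^*.$$
The last inequality holds because every feasible point of (1) has $n_j\ge2\sigma^2/\Delta_j^2$.

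2) When $n=1$, the arm in each block is drawn independently of the past and of the current $z_t$. So (4) holds conditionally on both. The product of the factors $e^{\ell_\nu}$ within a bet is then a martingale, and (3) holds conditionally on the history before the bet. The proof of (8) is unchanged, which gives safety.

The proof of Lemma 2 keeps the block length $n$ fixed, and $n=1$ suffices for i.i.d. $Z$ by Theorem 2. The proof of part 1 of Theorem 1 therefore applies to the restricted list. ∎
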